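# A Worst-Case Exchange Rate between Moments and Samples in Chance Constrained Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust routing models replace the unknown demand distribution with a list of its moments or with a sample. We determine how conservative each approach must be. We consider $n$ customers with arbitrarily dependent demands, each varying by a factor of at most $B\ge 3/2$, and we fix a risk tolerance $\epsilon\le 1/3$. We ask by which factor $\kappa$ the vehicles must be enlarged so that a plan with risk $\epsilon$ costs no more than the best plan with risk $\epsilon/2$ under the true distribution. In the worst case over instances and distributions, the best achievable factor is
$$\kappa=\big(1+\Theta(\sqrt B/k)\big)^2 .$$
Here $k=\log p/\log n$ if $p>n$ generalized moments are known exactly, and $k=\sqrt{N/\log n}$ if $N\ge\log n$ independent samples are available. The constants depend only on $\epsilon$, and the lower bounds require $n\ge C(Bk)^6$. The moment functions can be arbitrary, but they must be chosen independently of the distribution. In this range, polynomial moments are therefore optimal up to a polynomial change in $p$, and it takes $\exp\Theta(\sqrt{N\log n})$ exact moments to match $N$ samples. If each demand can range from zero to the vehicle capacity, then any $p$ moments can force $\Omega(n/\log^2p)$ vehicles where a constant number suffices.

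**Keywords:** vehicle routing, chance constraints, moment ambiguity sets, sample complexity.

## 1 Introduction

A planner who fixes vehicle routes before the demands are known has to limit the probability that a vehicle is overloaded. This leads to the chance constrained capacitated vehicle routing problem (CVRP), which Dinh et al. (2018) solve exactly for correlated demands with a known distribution. The joint distribution of many demands is rarely known, however. Distributionally robust models therefore impose the chance constraints for all distributions in an ambiguity set; see Küçükyavuz and Jiang (2022) and Kuhn et al. (2025) for reviews.

Two kinds of ambiguity sets are in common use. *Moment* ambiguity sets constrain the expectations of selected functions of the demands (Bertsimas and Popescu, 2005; Delage and Ye, 2010; Wiesemann et al., 2014), and they can be tightened by adding further functions (Chen et al., 2019). *Data-driven* ambiguity sets collect the distributions that are close to a sample, as judged by a hypothesis test (Bertsimas et al., 2018), a Wasserstein distance (Mohajerin Esfahani and Kuhn, 2018) or a kernel distance (Staib and Jegelka, 2019).

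Ghosal and Wiesemann (2020) give a computational reason to prefer the first kind. They show that standard branch-and-cut schemes remain exact if the demand estimator induced by the ambiguity set is subadditive. Convex moment constraints guarantee this property, whereas popular data-driven sets violate it. Ghosal et al. (2024) extend the approach to many other models of risk and ambiguity. In their conclusions, Ghosal and Wiesemann (2020) leave open how ambiguity sets compare in their conservatism and in the amount of data they require.

This paper answers the worst-case version of that question. The difficulty is that the modeler is free to design the ambiguity set. Examples in which means and covariances perform poorly do not exclude that a better list of moments performs well. We therefore bound the performance of *every* list of $p$ moment functions that is fixed in advance, and of *every* rule that uses $N$ samples.

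For a fixed risk tolerance $\epsilon\le1/3$, and against the true optimum at risk $\epsilon/2$, our contributions are as follows.

1. If each demand varies by a factor of at most $B\ge3/2$, then the mixed moments up to order $k$ achieve the capacity factor $(1+O(\sqrt B/k))^2$. For $n\ge C(Bk)^6$, no list of $n^{k/3}$ functions improves on this beyond the constant, even if their expectations are known exactly. This lower bound is our main result.
2. A simple sample-based test achieves the same factor with $O(k^2\log n)$ samples. In the same range of $n$, no data-driven rule does better beyond the constants.
3. If the demands can range from zero to the vehicle capacity, then $\exp\Omega(\sqrt n)$ moments are necessary to come within a constant factor of the optimal cost, while $O(n)$ samples suffice.

We also locate subadditive ambiguity sets, Wasserstein confidence balls and kernel balls on this scale. All of our results concern information rather than running time.

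Earlier optimality results for ambiguity sets, such as those of Van Parys et al. (2021), fix the problem and let the sample size grow. The finite-sample bounds of Luedtke and Ahmed (2008) give the $O(n)$ estimate in the third contribution. In one dimension, it is well known that $k$ moments determine a bounded distribution up to a resolution of order $1/k$ (see Kong and Valiant, 2017). The finer resolution $1/k^2$ at the boundary underlies the work of Linial and Nisan (1990). Our upper bound for moments is an application of this classical approximation theory, and our upper bound for samples adapts the sparsification argument of Schapire et al. (1998). Grønlund et al. (2019) prove related sample lower bounds for classification.

Our main lower bound combines moment-matching priors (see, *e.g.*, Wu and Yang, 2016) with a Fourier argument modeled on the pattern matrix method of Sherstov (2011). The closest earlier results are the approximate rank bounds of Razborov (2003) and Klivans and Sherstov (2010). They imply that no low-dimensional function space approximates all disjunctions uniformly. This does not settle our question, since a planner needs only one-sided bounds, only in expectation, and only for the routes of one plan of her choice. We construct instead two distributions with exactly equal moments, such that one admits a cheap plan and the other admits none. The conclusion that polynomials are essentially optimal parallels a result of Chan et al. (2016) on linear programming relaxations.

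Section 2 describes the model. Sections 3 and 4 study moments and samples, Section 5 compares them, and Section 6 concludes. All proofs are in the appendix.

**Notation.** Vectors are printed in bold, and random quantities carry a tilde where this aids readability. We write $q(R)=\sum_{i\in R}q_i$, and $\delta_x$ is the Dirac measure at $x$. Logarithms are natural, and $\mathbb N=\{1,2,\dots\}$. We fix $\epsilon\in(0,1/3]$ throughout. The letters $c$ and $C$ denote suitable positive constants that depend only on $\epsilon$, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Vehicle Routing under Limited Information

An instance consists of a depot, customers $V_C=\{1,\dots,n\}$, nonnegative transportation costs, a vehicle capacity $Q>0$ and a support $\mathcal Q=[\underline{\boldsymbol q},\overline{\boldsymbol q}]\subseteq\mathbb R^n_+$. The instance has *spread* $B$ if $\overline{\boldsymbol q}\le B\underline{\boldsymbol q}$. For example, the supports $[0.8\boldsymbol\mu,1.2\boldsymbol\mu]$ used by Ghosal and Wiesemann (2020) have spread $3/2$. The demands $\tilde{\boldsymbol q}$ follow an unknown distribution $\mathbb P^\star$ on $\mathcal Q$, about which we assume nothing else.

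A route set is a partition of $V_C$ into routes that start and end at the depot. A route $R$ is *$(Q,\epsilon)$-safe* under a distribution $\mathbb P$ if
$$\mathbb P\,[\tilde q(R)>Q]\le\epsilon .$$
It is safe for an ambiguity set if it is safe under every member of that set, and a route set is safe if all of its routes are.

Our *benchmark* is the least cost of a route set that is $(Q,\epsilon/2)$-safe under $\mathbb P^\star$. Some gap between the two risk levels is customary in the analysis of sample approximations (Luedtke and Ahmed, 2008). The planner knows the instance and receives one of two kinds of information.

**Moments.** The planner chooses a measurable function $\boldsymbol\varphi:\mathcal Q\to\mathbb R^p$ and then learns $\mathbb E_{\mathbb P^\star}[\boldsymbol\varphi(\tilde{\boldsymbol q})]$ exactly. Her ambiguity set is
$$\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)=\big\{\mathbb P:\ \mathbb P[\tilde{\boldsymbol q}\in\mathcal Q]=1,\ \ \mathbb E_{\mathbb P}[\boldsymbol\varphi(\tilde{\boldsymbol q})]=\mathbb E_{\mathbb P^\star}[\boldsymbol\varphi(\tilde{\boldsymbol q})]\big\}.\tag{1}$$
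The function $\boldsymbol\varphi$ may depend on the instance, and it need not be convex or continuous. Any set that is defined by the support and by conditions on these expectations, and that contains $\mathbb P^\star$, also contains (1). Our lower bounds thus cover moment inequalities and semidefinite moment constraints as well.

**Samples.** The planner observes $N$ independent draws from $\mathbb P^\star$. A *data-driven rule* is any map, possibly randomized, from these draws to route sets.

We measure conservatism by the factor by which the vehicles have to grow. Fix $n$ and $B$.

- $\kappa_{\rm M}(p)$ is the infimum of all $\kappa$ with the following property. For every instance with $n$ customers and spread $B$, there is a function $\boldsymbol\varphi$ with $p$ components such that, for every $\mathbb P^\star$ with a finite benchmark, some route set of at most benchmark cost is $(\kappa Q,\epsilon)$-safe for (1).
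- $\kappa_{\rm S}(N)$ is the infimum of all $\kappa$ with the following property. For every such instance, there is a data-driven rule that, for every such $\mathbb P^\star$, returns with probability at least $9/10$ a route set of at most benchmark cost that is $(\kappa Q,\epsilon)$-safe under $\mathbb P^\star$.

Every benchmark route satisfies $\underline q(R)\le Q$ and hence $\overline q(R)\le BQ$. The support alone therefore achieves the factor $B$.

**Remark 1 (Fleet Size).** We leave the number of vehicles free. Our upper bounds hold route by route, so they apply to fixed fleets too. Our lower bounds state how many vehicles are needed, so for a fixed fleet they assert infeasibility.

## 3 Moment Ambiguity Sets

### 3.1 Polynomial Moments

There are at most $(n+1)^k$ monomials of degree at most $k$ in the demands. Their expectations yield the following guarantee.

**Theorem 1.** *Let $k\in\mathbb N$ and $B\ge1$, and let $\boldsymbol\varphi$ list the monomials of degree at most $k$. If a route $R$ is $(Q,\epsilon/2)$-safe under $\mathbb P^\star$ and satisfies $\overline q(R)\le BQ$, then it is $(\kappa Q,\epsilon)$-safe for $\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)$, where*
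$$\kappa=\Big(1+\frac{4\sqrt B}{\epsilon k}\Big)^2 .$$

For a fixed spread, halving this bound on the excess capacity roughly squares the number of moments. One might expect functions that are tailored to routing, such as overload indicators of promising routes, to be much more economical. We show next that in the worst case they are not.

### 3.2 Arbitrary Moments

**Theorem 2.** *Let $B\ge3/2$, $k\in\mathbb N$ and $n\ge C(Bk)^6$. There are a number $m$ and an instance with $n$ customers and spread $B$, in which the cost of a route set equals its number of routes, with the following property. For every $\boldsymbol\varphi$ with at most $n^{k/3}$ components, there is a distribution $\mathbb P^\star$ such that*

*(i) some route set with at most $m$ routes is $(Q,\epsilon/2)$-safe under $\mathbb P^\star$;*

*(ii) no route set with at most $\kappa_1m$ routes is $(\kappa_2Q,\epsilon)$-safe for $\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)$ whenever*
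$$\kappa_1,\kappa_2\ge1\qquad\text{and}\qquad\kappa_1\kappa_2\le\big(1+c\sqrt B/k\big)^2 .\tag{2}$$

Thus the loss cannot be avoided by trading larger vehicles against a larger fleet. The theorem rests on the following family of distributions.

**Example 1 (Hidden Groups).** Let $r=\lceil16/\epsilon\rceil$ and $G,s\in\mathbb N$. We take $Gs$ *cells*, where cell $b$ consists of the $r$ customers $(b,j)$, $j\in\mathbb Z_r$. A vector $\boldsymbol x\in\mathbb Z_r^{Gs}$ encodes the scenario in which customer $(b,x_b)$ of each cell $b$ has a high demand and all other customers have a low demand.

Fix a partition $\mathcal G$ of the cells into $G$ *groups* of size $s$, a shift $\boldsymbol w\in\mathbb Z_r^{Gs}$ and a probability measure $\nu$ on $[0,1]$. The distribution $\mathbb P^\nu_{\mathcal G,\boldsymbol w}$ generates $\boldsymbol x$ through the following independent draws.

1. Each group $g$ draws a noise level $\vartheta_g\sim\nu$ and a uniform position $H_g\in\mathbb Z_r$.
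2. Each cell $b$ in group $g$ draws $y_b$. With probability $\vartheta_g$ it is uniform on $\mathbb Z_r$, and otherwise it is uniform on $\{H_g,H_g+1\}$.
3. We set $x_b=w_b+y_b$.

We call the $rG$ sets $\{(b,w_b+j):b\in g\}$ the *classes*. They partition the customers. Outside the event $j\in\{H_g,H_g+1\}$, which has probability $2/r\le\epsilon/8$, the members of a class have high demands independently with conditional probability $\vartheta_g/r$.

The classes are good routes, and the capacity that they need depends on the typical noise level. We choose two measures $\nu$ with different typical levels but equal moments up to order $k$. To tell the resulting distributions apart, a function has to involve more than $k$ cells of one group. A function that involves few cells is unlikely to do so, and a function that involves many cells is damped by the choice between $H_g$ and $H_g+1$. For most $(\mathcal G,\boldsymbol w)$, all $p$ moments thus nearly agree, and a small correction makes them equal.

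Without a bound on the spread, the same construction gives a nearly linear loss.

**Theorem 3.** *Let $\mathcal Q=[0,Q]^n$. For every $\boldsymbol\varphi$ with $p\ge2$ components, there is a distribution $\mathbb P^\star$ under which a route set with at most $\lceil16/\epsilon\rceil$ routes is $(Q,\epsilon/2)$-safe, while every route set that is $(4Q,\epsilon)$-safe for $\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)$ has at least $cn/\log^2p$ routes.*

The square of the logarithm is the correct order. For $k\ge4/\epsilon$, we can split each benchmark route into pieces of at most $(\epsilon k/4)^2$ customers. By Theorem 1, the moments up to order $k$ certify each piece at capacity $4Q$. Under the triangle inequality, the cost grows by a factor of $O(1+n/k^2)$.

In contrast, Hoeffding's inequality shows that $O(n)$ samples estimate the overload probabilities of all $2^n$ customer sets to within $\epsilon/4$ with high probability. They therefore attain the benchmark cost without any extra capacity.

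## 4 Data-Driven Ambiguity Sets

### 4.1 A Sample Test with a Safety Margin

Consider an instance with spread $B$, and let $\hat{\mathbb P}$ be the empirical distribution of the samples. For $k\in\mathbb N$ and $j=0,\dots,4$, we define the capacities
$$Q_j=\Big(1+\frac{8j}{k}\sqrt{\frac B\epsilon}\Big)^2Q .$$
We say that a route $R$ *passes the test* if
$$\underline q(R)\le Q\qquad\text{and}\qquad\hat{\mathbb P}\,[\tilde q(R)>Q_2]\le3\epsilon/4 .\tag{3}$$
This can be checked in time $O(N|R|)$.

The test certifies safety for the following ambiguity set. Let $z_i(\boldsymbol q)=q_i/(B\underline q_i)\in[0,1]$, with $z_i=0$ if $i=0$ or $\underline q_i=0$. For a tuple $J\in\{0,\dots,n\}^{k^2}$, let $Z_J(\boldsymbol q)$ be the average of $z_i(\boldsymbol q)$ over the entries $i$ of $J$. We let $\mathcal P_N$ contain the distributions $\mathbb P$ on $\mathcal Q$ for which
$$\Big|\,\mathbb P\big[BQ\,Z_J(\tilde{\boldsymbol q})>Q_j\big]-\hat{\mathbb P}\big[BQ\,Z_J(\tilde{\boldsymbol q})>Q_j\big]\Big|\le\frac\epsilon8\qquad\forall J,\ \forall j\in\{1,3\}.$$

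**Theorem 4.** *Let $\beta\in(0,1)$ and $N\ge32\epsilon^{-2}\big[k^2\log(n+1)+\log(4/\beta)\big]$. With probability at least $1-\beta$, we have $\mathbb P^\star\in\mathcal P_N$, every route that is $(Q,\epsilon/2)$-safe under $\mathbb P^\star$ passes the test (3), and every route that passes the test is $(Q_4,\epsilon)$-safe for $\mathcal P_N$.*

The cheapest route set whose routes pass the test thus matches Theorem 1, up to constants, with $O(k^2\log n)$ samples.

### 4.2 Arbitrary Data-Driven Rules

**Theorem 5.** *Let $B\ge3/2$, $k\in\mathbb N$, $n\ge C(Bk)^6$ and $N\le\frac14k^2\log n$. Consider the instance and the number $m$ from Theorem 2, and let $\kappa_1,\kappa_2$ satisfy (2). For every data-driven rule, there is a distribution $\mathbb P^\star$ such that*

*(i) some route set with at most $m$ routes is $(Q,\epsilon/2)$-safe under $\mathbb P^\star$;*

*(ii) with probability at least $9/10$, the rule returns a route set that has more than $\kappa_1m$ routes or is not $(\kappa_2Q,\epsilon)$-safe under $\mathbb P^\star$.*

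Theorem 5 applies to every ambiguity set that is calibrated to data. This includes moment ambiguity sets whose functions are selected after inspecting the sample, which Theorem 2 does not cover.

## 5 Comparison of Ambiguity Sets

Theorems 1, 2, 4 and 5 determine both factors from Section 2.

**Corollary 1 (Exchange Rate).** *Let $B\ge3/2$.*

*(i) If $p>n$ and $n\ge C(B\log p/\log n)^6$, then*
$$\sqrt{\kappa_{\rm M}(p)}-1\ \asymp\ \sqrt B\ \frac{\log n}{\log p}.$$

*(ii) If $N\ge\log n$ and $n\ge C(B^2N/\log n)^3$, then*
$$\sqrt{\kappa_{\rm S}(N)}-1\ \asymp\ \sqrt{\frac{B\log n}{N}}.$$

The two expressions agree when $\log p\asymp\sqrt{N\log n}$. In particular, within this range $O(\log n)$ samples give a better worst-case guarantee than the exact means and covariances of all demands.

The square root has a simple explanation. If $\theta$ is the frequency of high demands, then polynomials of degree $k$ resolve $\sqrt\theta$ to within $1/k$, whereas $N$ samples resolve it to within $1/\sqrt N$. The factors $\log n$ account for not knowing which customers belong together.

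We close with three specific families. For vehicles of capacity $Q'$, Ghosal and Wiesemann (2020) associate with an ambiguity set $\mathcal P$ and a nonempty customer set $S$ the demand estimator
$$d_{\mathcal P}(S)=\max\Big\{1,\ \Big\lceil\frac1{Q'}\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-VaR}_{1-\epsilon}[\tilde q(S)]\Big\rceil\Big\},$$
where $\text{VaR}_{1-\epsilon}$ is the $(1-\epsilon)$-quantile. The estimator is *subadditive* if $d_{\mathcal P}(S\cup T)\le d_{\mathcal P}(S)+d_{\mathcal P}(T)$ for all $S,T$.

**Proposition 1.** *Let $B>1$ and $n\ge C$. There are an instance with $n$ customers and spread $B$ and a distribution $\mathbb P^\star$, under which a route set with $m$ routes is $(Q,\epsilon/2)$-safe, with the following property. Suppose that $\mathbb P^\star\in\mathcal P$ and that either*

*(i) $d_{\mathcal P}$ is subadditive; or*

*(ii) $\mathcal P$ is a type-1 Wasserstein ball on $\mathcal Q$, with respect to an $\ell_t$-norm, $t\in[1,\infty]$, around the empirical distribution of at most $e^{cn}$ samples.*

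*Then every route set with $m'$ routes that is $(Q',\epsilon)$-safe for $\mathcal P$ satisfies $m'Q'\ge\big(1+c(B-1)\big)\,mQ$.*

In the worst case, these sets need a constant fraction of the excess capacity that is needed when only the support is known. Part (i) quantifies the effect seen in Example 1 of Ghosal and Wiesemann (2020). Part (ii) reflects the familiar curse of dimensionality.**Proposition 2.** *Under the assumptions of Theorem 2, and for its instance, let $K$ be a positive semidefinite kernel on $\mathcal Q$ with $K(\boldsymbol q,\boldsymbol q)\le1$. There is a distribution $\mathbb P^\star$ that satisfies statement (i) of Theorem 2 and has the following property. If $N\le n^{k/3}$, then with probability at least $8/9$, statement (ii) holds with $\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)$ replaced by the maximum mean discrepancy ball of radius $4/\sqrt N$ around $\hat{\mathbb P}$.*

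At its usual confidence radius, a kernel ball thus needs $n^{\Omega(k)}$ samples to achieve what the test (3) achieves with $O(k^2\log n)$. Neither proposition applies to balls that are deliberately too small to contain the true distribution, such as those studied by Gao (2023).

## 6 Conclusions

For large instances with arbitrarily dependent demands, we have determined up to constants how the unavoidable conservatism of chance constrained routing depends on the available information. No fixed list of moments improves substantially on polynomial moments, and a sample is exponentially more economical than any such list. The subadditivity that makes an ambiguity set convenient for branch-and-cut can itself carry a loss that no amount of data removes.

These are worst-case statements, and they do not predict the performance on typical instances. We have not optimized the constants, and the instances in our lower bounds are far larger than current benchmark problems. Our hard distributions also exploit that a chance constraint may ignore rare surges in demand. We do not know whether the same exchange rate holds for a benchmark based on the conditional value-at-risk, or for structured families such as log-concave demands.

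## Appendix: Proofs

### A.1 Upper Bounds

In both proofs we fix a route $R$ and write $u=q(R)/(BQ)$ and $a=B^{-1/2}$. For $\eta\ge0$, the inequality $\sqrt u>a+\eta$ is equivalent to $q(R)>(1+\eta\sqrt B)^2Q$.

**Proof of Theorem 1.** We have $u\in[0,1]$ on $\mathcal Q$. Let $\eta=4/(\epsilon k)$ and
$$f(u)=\min\big\{1,\ [\sqrt u-a]_+/\eta\big\}.$$
The function $t\mapsto f(\sin^2(t/2))$ is even, $2\pi$-periodic and Lipschitz with constant $L=1/(2\eta)$. By Jackson's theorem (Cheney, 1966), it is uniformly within $\pi L/(2k+2)\le\epsilon/4$ of a trigonometric polynomial of degree at most $k$. By symmetrization we may take this polynomial to be even.

An even trigonometric polynomial of degree at most $k$ is a polynomial of degree at most $k$ in $\cos t=1-2u$, and hence in $\boldsymbol q$. Its expectation is therefore the same under all $\mathbb P\in\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)$. We obtain
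$$\mathbb P[\sqrt u>a+\eta]\le\mathbb E_{\mathbb P}[f]\le\mathbb E_{\mathbb P^\star}[f]+\frac\epsilon2\le\mathbb P^\star[\sqrt u>a]+\frac\epsilon2\le\epsilon.\qquad\square$$

**Proof of Theorem 4.** The set $\mathcal P_N$ is defined through at most $2(n+1)^{k^2}$ events. By Hoeffding's inequality, it fails to contain $\mathbb P^\star$ with probability at most $4(n+1)^{k^2}e^{-N\epsilon^2/32}\le\beta$. Assume from now on that $\mathbb P^\star\in\mathcal P_N$, and let $\eta=8/(k\sqrt\epsilon)$.

Suppose that $\underline q(R)\le Q$. Draw the $k^2$ entries of $J$ independently, choosing $i\in R$ with probability $\underline q_i/Q$ and $0$ with the remaining probability. For fixed $\boldsymbol q\in\mathcal Q$, the variable $Z_J$ has mean $u$ and variance at most $u/k^2$. If $u>0$, then $|\sqrt{Z_J}-\sqrt u|\le|Z_J-u|/\sqrt u$, and Chebyshev's inequality gives
$$\Pr_J\big[\,|\sqrt{Z_J}-\sqrt u|\ge\eta\,\big]\le\frac1{k^2\eta^2}=\frac\epsilon{64}.$$
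This also holds if $u=0$. Hence, for every distribution $\mathbb P$ on $\mathcal Q$ and every $b\in\mathbb R$,
$$\mathbb P[\sqrt u>b+\eta]-\frac\epsilon{64}\ \le\ \mathbb E_J\,\mathbb P[\sqrt{Z_J}>b]\ \le\ \mathbb P[\sqrt u>b-\eta]+\frac\epsilon{64}.\tag{4}$$

If $R$ is $(Q,\epsilon/2)$-safe under $\mathbb P^\star$, then $\underline q(R)\le Q$. Applying (4) with $b=a+\eta$ to $\hat{\mathbb P}$ and $\mathbb P^\star$ gives
$$\hat{\mathbb P}[\sqrt u>a+2\eta]\le\mathbb P^\star[\sqrt u>a]+\frac\epsilon8+\frac\epsilon{32}\le\frac{3\epsilon}4,$$
so $R$ passes the test. If $R$ passes the test and $\mathbb P\in\mathcal P_N$, then (4) with $b=a+3\eta$ gives
$$\mathbb P[\sqrt u>a+4\eta]\le\hat{\mathbb P}[\sqrt u>a+2\eta]+\frac\epsilon8+\frac\epsilon{32}\le\epsilon.\qquad\square$$

### A.2 Auxiliary Results

From now on, $r=\lceil16/\epsilon\rceil\le17/\epsilon$ and $\eta=\epsilon/(24k)$. We first construct the two distributions of the noise level.

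**Lemma 1 (Noise Levels).** *Let $0\le\theta_0<\theta_1\le1/4$ satisfy $\sqrt{\theta_1}=\sqrt{\theta_0}+\eta$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $k$ such that*

*(i) $\nu_0(\{\theta_0\})\ge1-\epsilon/8$;*

*(ii) for finitely many independent $\vartheta_g\sim\nu_1$ and weights $t_g\ge0$, we have $\sum_gt_g\vartheta_g\ge\theta_1\sum_gt_g$ with probability at least $1/2$.*

**Proof of Lemma 1.** Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $[0,1]$. By Bernstein's inequality (Cheney, 1966), the trigonometric polynomial $f(\sin^2(t/2))$ is $k$-Lipschitz in $t$. Since $2\arcsin$ is $3$-Lipschitz on $[0,1/2]$, we get
$$|f(\theta_1)-f(\theta_0)|\le3k\eta=\epsilon/8 .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ of total variation at most $\epsilon/8$ with $\int f\,\mathrm d\sigma=f(\theta_1)-f(\theta_0)$ for all polynomials $f$ of degree at most $k$. Taking $f=1$ shows that its positive and negative parts $\sigma_+$ and $\sigma_-$ have the same mass $b\le\epsilon/16$. Define
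$$\nu_0=\frac{\delta_{\theta_0}+\sigma_++b\,\delta_1}{1+2b},\qquad\nu_1=\frac{\delta_{\theta_1}+\sigma_-+b\,\delta_1}{1+2b}.$$
These measures have equal moments up to order $k$, and (i) holds. Moreover, $\nu_1$ stochastically dominates $(b\,\delta_0+\delta_{\theta_1}+b\,\delta_{2\theta_1})/(1+2b)$, which is symmetric about $\theta_1$. A weighted sum of independent symmetric variables is symmetric, which proves (ii). $\square$

For the next two lemmas, consider Example 1 with two measures $\nu_0,\nu_1$ that have equal moments up to order $k$. Let $\mathbb U$ be the uniform distribution on $\mathbb Z_r^{Gs}$. For a function $f$ on this set, define
$$D_{\mathcal G,\boldsymbol w}(f)=\mathbb E_{\mathbb P^{\nu_0}_{\mathcal G,\boldsymbol w}}[f]-\mathbb E_{\mathbb P^{\nu_1}_{\mathcal G,\boldsymbol w}}[f].$$
We also set
$$\rho=\cos(\pi/r),\qquad\lambda=\min\big\{\rho^{2k+2},\ r^{2k+2}G^{-k}\big\}.$$

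**Lemma 2 (Approximate Agreement).** *If $\mathcal G$ and $\boldsymbol w$ are independent and uniformly distributed, then $\mathbb E\big[D_{\mathcal G,\boldsymbol w}(f)^2\big]\le\lambda\,\mathbb E_{\mathbb U}[f^2]$ for every real function $f$.*

**Proof of Lemma 2.** Let $\omega=e^{2\pi\mathrm i/r}$, and consider the character $\chi_{\boldsymbol\alpha}(\boldsymbol x)=\omega^{\boldsymbol\alpha^\top\boldsymbol x}$. Let $d$ be the number of cells with $\alpha_b\ne0$, and let $d_g$ be the number of such cells in group $g$. For such a cell $b$ in group $g$,
$$\mathbb E\big[\omega^{\alpha_by_b}\,\big|\,\vartheta_g,H_g\big]=(1-\vartheta_g)\,\omega^{\alpha_bH_g}\,\frac{1+\omega^{\alpha_b}}2,$$
and the last factor has modulus at most $\rho$. Independence yields
$$\mathbb E_{\mathbb P^\nu_{\mathcal G,\boldsymbol w}}[\chi_{\boldsymbol\alpha}]=\chi_{\boldsymbol\alpha}(\boldsymbol w)\,A_{\mathcal G}(\boldsymbol\alpha)\prod_g\int(1-\theta)^{d_g}\,\nu(\mathrm d\theta),$$
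where $|A_{\mathcal G}(\boldsymbol\alpha)|\le\rho^d$ and $A_{\mathcal G}$ depends on neither $\nu$ nor $\boldsymbol w$. The product lies in $[0,1]$, and it is the same for $\nu_0$ and $\nu_1$ unless some $d_g$ exceeds $k$. Therefore
$$D_{\mathcal G,\boldsymbol w}(\chi_{\boldsymbol\alpha})=\chi_{\boldsymbol\alpha}(\boldsymbol w)F_{\mathcal G}(\boldsymbol\alpha)\qquad\text{with}\qquad|F_{\mathcal G}(\boldsymbol\alpha)|\le\rho^d\,\mathbb I\big[\max_gd_g>k\big].$$

We claim that $\mathbb E|F_{\mathcal G}(\boldsymbol\alpha)|^2\le\lambda$. We may assume that $d\ge k+1$, which gives the bound $\rho^{2k+2}$. Any $k+1$ fixed cells lie in a common group with probability at most $G^{-k}$. Since a binomial probability is at most one, we also have
$$\binom d{k+1}\rho^{2d}\le\Big(\frac{\rho^2}{1-\rho^2}\Big)^{k+1}=\cot^{2k+2}(\pi/r)\le r^{2k+2}.$$
A union bound now gives $\mathbb E|F_{\mathcal G}(\boldsymbol\alpha)|^2\le r^{2k+2}G^{-k}$, which proves the claim.

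Finally, expand $f=\sum_{\boldsymbol\alpha}\hat f(\boldsymbol\alpha)\chi_{\boldsymbol\alpha}$. The characters are orthonormal as functions of $\boldsymbol w$, and hence
$$\mathbb E\big[D_{\mathcal G,\boldsymbol w}(f)^2\big]=\sum_{\boldsymbol\alpha}|\hat f(\boldsymbol\alpha)|^2\,\mathbb E|F_{\mathcal G}(\boldsymbol\alpha)|^2\le\lambda\,\mathbb E_{\mathbb U}[f^2].\qquad\square$$

**Lemma 3 (Exact Agreement).** *Let $\boldsymbol\varphi:\mathbb Z_r^{Gs}\to\mathbb R^p$, where $p\lambda\le\epsilon^2/16$. There are $\mathcal G$, $\boldsymbol w$ and distributions $\mathbb P_0,\mathbb P_1$ with $\mathbb E_{\mathbb P_0}[\boldsymbol\varphi]=\mathbb E_{\mathbb P_1}[\boldsymbol\varphi]$ such that, as measures,*
$$\mathbb P_j\ge(1-\epsilon/8)\,\mathbb P^{\nu_j}_{\mathcal G,\boldsymbol w},\qquad j=0,1 .$$

**Proof of Lemma 3.** Let $1,f_1,\dots,f_{p'}$, $p'\le p$, be an orthonormal basis in $L^2(\mathbb U)$ of the span of $1,\varphi_1,\dots,\varphi_p$. By Lemma 2, some pair $(\mathcal G,\boldsymbol w)$ satisfies $\sum_iD_{\mathcal G,\boldsymbol w}(f_i)^2\le p\lambda$. Let
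$$h=\sum_iD_{\mathcal G,\boldsymbol w}(f_i)\,f_i .$$
Then $\mathbb E_{\mathbb U}[h]=0$, and $\mathbb E_{\mathbb U}[hf]=D_{\mathcal G,\boldsymbol w}(f)$ for all $f$ in the span. The positive and negative parts $h_+$ and $h_-$ of $h$ have the same mean $b\le\frac12\sqrt{p\lambda}\le\epsilon/8$. The distributions
$$\mathbb P_0=\frac{\mathbb P^{\nu_0}_{\mathcal G,\boldsymbol w}+h_-\mathbb U}{1+b},\qquad\mathbb P_1=\frac{\mathbb P^{\nu_1}_{\mathcal G,\boldsymbol w}+h_+\mathbb U}{1+b}$$
thus have the stated properties. $\square$

### A.3 Lower Bounds

In all instances below, the customers share one location at distance $1/2$ from the depot, so that every route costs one.

**The instance of Theorems 2 and 5.** Let $s=\lfloor\sqrt{n/r}\rfloor$, $m=rs$ and $n_0=ms$. The first $n_0$ customers have the support $[1,B]$. The remaining customers have zero demand, and we disregard them, in particular when we count the customers on a route. With $\Delta=B-1$, we set
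$$\theta_0=\frac1{4B},\qquad\theta_1=\big(\sqrt{\theta_0}+\eta\big)^2,\qquad\mu=1+\frac{\Delta\theta_0}r,\qquad\gamma=\frac{\Delta(\theta_1-\theta_0)}r,$$
$$\zeta=\tfrac14\min\{\gamma,1\},\qquad Q=s(\mu+\zeta),\qquad\kappa=1+\gamma/8 .$$
We have $\theta_1\le1/4$, $\kappa\le B$ and $\mu+\zeta\le2$. The last inequality implies that
$$\kappa Q\le s(\mu+\gamma/2).\tag{5}$$
Let $x=\eta\sqrt B$. Since $\theta_1-\theta_0=(x+x^2)/B$ and $\Delta\ge B/3$, we have $\gamma\ge(x+x^2)/(3r)$, and hence
$$\kappa\ge\Big(1+\frac x{48r}\Big)^2=\big(1+c\sqrt B/k\big)^2\qquad\text{for }c=\frac{\epsilon}{1152r}.$$
It thus suffices to treat $\kappa_1,\kappa_2\ge1$ with $\kappa_1\kappa_2\le\kappa$.

We also have $\zeta\ge\eta/(12r)$, $\Delta/\gamma\le r\sqrt B/\eta$ and $n\le4rs^2$, so that $m\ge\sqrt n$. The assumption $n\ge C(Bk)^6$ makes $s/(Bk)^3$ exceed any prescribed constant. For $C$ large enough, we therefore have
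$$s\ge\frac{16B^2}{\epsilon\zeta^2},\qquad s\ge\frac{10B\Delta^2}{\gamma^2},\qquad s\ge32rB,\qquad me^{-s\zeta^2/48}\le\frac12,\qquad64rn^{-1/8}\le\frac1{10},\tag{6}$$
as well as
$$n^{k/3}r^{2k+2}s^{-k}\le\big((4r)^{1/3}r^4s^{-1/3}\big)^k\le\epsilon^2/16 .\tag{7}$$

**Proof of Theorem 2.** Arrange the $n_0$ customers as in Example 1 with $G=s$, low demand $1$ and high demand $B$. Take $\nu_0,\nu_1$ from Lemma 1. By (7), Lemma 3 applies to the restriction of $\boldsymbol\varphi$ to the encoded scenarios. We set $\mathbb P^\star=\mathbb P_0$, so that $\mathbb P_1\in\mathcal P_{\boldsymbol\varphi}(\mathbb P^\star)$.

For statement (i), we use the $m$ classes as routes. Consider a class of group $g$ under $\mathbb P^{\nu_0}_{\mathcal G,\boldsymbol w}$. With probability at least $1-\epsilon/4$, its index is not in $\{H_g,H_g+1\}$ and $\vartheta_g=\theta_0$. Conditional on this event, its load has mean $s\mu$ and variance at most $s\Delta^2/4$. By Chebyshev's inequality and (6), the load then exceeds $Q$ with probability at most $\Delta^2/(4s\zeta^2)\le\epsilon/8$. Passing to $\mathbb P_0$ raises any probability by at most $\epsilon/8$. The total risk is thus at most $\epsilon/2$.

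For statement (ii), consider a route set with at most $\kappa_1m$ routes. One of its routes $R$ has $t\ge s/\kappa_1\ge s/B$ customers, of which $t_g$ belong to cells of group $g$. Under $\mathbb P^{\nu_1}_{\mathcal G,\boldsymbol w}$, condition on all $\vartheta_g$ and $H_g$. Every customer of group $g$ then has a high demand with probability at least $\vartheta_g/r$. By Lemma 1 (ii), with probability at least $1/2$ the conditional mean of the load is at least
$$t+\frac\Delta r\,t\theta_1=t(\mu+\gamma).$$

The number of high demands on $R$ is a sum of at most $t$ conditionally independent Bernoulli variables, one for each cell that $R$ meets. The conditional variance of the load is therefore at most $t\Delta^2/4$. By Chebyshev's inequality and (6), the load falls short of its conditional mean by $t\gamma/2$ or more with probability at most $\Delta^2/(t\gamma^2)\le1/10$. Using (5), we conclude that
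$$\tilde q(R)>t(\mu+\gamma/2)\ge\kappa Q/\kappa_1\ge\kappa_2Q$$
with probability at least $9/20$. Under $\mathbb P_1$, this probability is at least $\frac9{20}(1-\epsilon/8)>1/3\ge\epsilon$. $\square$

**Proof of Theorem 3.** If $n<r$, then single-customer routes prove the claim for $c$ small enough. Otherwise, use Example 1 with $G=1$, $s=\lfloor n/r\rfloor$, low demand $0$ and high demand $Q$, and give the leftover customers zero demand. Let $k\in\mathbb N$ be minimal with $p\rho^{2k+2}\le\epsilon^2/16$, so that $k\le C\log p$. Apply Lemma 1 with $\theta_0=0$ and $\theta_1=\eta^2$, then apply Lemma 3, and set $\mathbb P^\star=\mathbb P_0$.

Under $\mathbb P^{\nu_0}_{\mathcal G,\boldsymbol w}$, each of the $r$ classes has zero load with probability at least $1-\epsilon/4$. The classes are therefore $(Q,\epsilon/2)$-safe under $\mathbb P^\star$.

Now let $R$ contain at least $20r/\eta^2$ customers from the cells. Under $\mathbb P^{\nu_1}_{\mathcal G,\boldsymbol w}$, the noise level is at least $\eta^2$ with probability at least $1/2$. Condition on such a noise level and on the position. The number of high demands on $R$ is then a sum of independent Bernoulli variables with some mean $M\ge20$. By Chebyshev's inequality, it is at most $4$ with probability at most $M/(M-4)^2<1/10$. As in the previous proof, $R$ is not $(4Q,\epsilon)$-safe under $\mathbb P_1$. Every safe route set thus has at least $s\eta^2/20\ge cn/\log^2p$ routes. $\square$

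**Proof of Theorem 5.** Let $\tau_0=\theta_0/r$ and $\tau_1=\tau_0+\theta_1-\theta_0$. A labeling $\boldsymbol L\in\{1,\dots,m\}^{n_0}$ defines a distribution $\mathbb P_{\boldsymbol L}$ as follows. Each label is independently *on* with probability $1/r$ and *off* otherwise. Given these states, the demands are independent. Customer $i$ has demand $B$ with probability $\tau_1$ if $L_i$ is on and with probability $\tau_0$ if it is off, and it has demand $1$ otherwise. Every customer has mean demand $\mu+\gamma$.

We draw the labels independently and uniformly, and we call $\boldsymbol L$ *balanced* if no label is used more than $s(1+\zeta/4)$ times. By the Chernoff bound and (6), this happens with probability at least $1/2$.

For a balanced labeling, use one route per label. If the label is off, then the load has mean at most $s(\mu+\zeta/2)$ and variance at most $s\Delta^2/2$. It exceeds $Q$ with probability at most $2\Delta^2/(s\zeta^2)\le\epsilon/8$. Since $1/r\le\epsilon/16$, statement (i) holds for every balanced $\boldsymbol L$.

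We say that the rule *succeeds* if it returns at most $\kappa_1m$ routes and all of them are $(\kappa_2Q,\epsilon)$-safe under $\mathbb P_{\boldsymbol L}$. We show that a successful rule must often place customers with equal labels on the same route, and that the samples are too few for this.

For a route $R$, let $W_R$ be the number of pairs $(i,j)\in R\times R$ with $L_i=L_j$. Since $\Delta(\tau_1-\tau_0)=r\gamma$, the law of total variance gives
$$\operatorname{Var}[\tilde q(R)]\le|R|\Delta^2/4+r\gamma^2W_R .$$
By Cantelli's inequality and $\epsilon<1/2$, the capacity of a safe route is at least its mean load minus one standard deviation. In case of success, each of the $m'\le\kappa_1m\le Bn_0/s$ nonempty routes thus satisfies
$$\kappa_2Q\ge|R|(\mu+\gamma)-\tfrac\Delta2\sqrt{|R|}-\gamma\sqrt{rW_R}.$$
Let $Y=\sum_RW_R/|R|$. Summing over the routes and using (5) and the Cauchy–Schwarz inequality, we obtain
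$$n_0(\mu+\gamma/2)\ \ge\ \kappa mQ\ \ge\ n_0(\mu+\gamma)-\tfrac\Delta2\sqrt{m'n_0}-\gamma\sqrt{rn_0Y}.$$
By (6), we have $\frac\Delta2\sqrt{m'n_0}\le\gamma n_0/4$, and hence $Y\ge n_0/(16r)$. Let $Y'$ be the contribution to $Y$ of the pairs with $i\ne j$. The pairs with $i=j$ contribute $m'\le n_0/(32r)$, so success implies that
$$Y'\ge n_0/(32r).\tag{8}$$

To bound $\mathbb E[Y']$, fix a customer $i$. Condition on the states of all labels in all samples, on the labels and sampled demands of all other customers, and on the internal randomness of the rule. The label $L_i$ is then still uniform. Let $\Lambda_l$ be the likelihood ratio of the $N$ demands of customer $i$ under $L_i=l$, relative to the law $\mathbb P_{\rm ref}$ under which each of them is independently high with probability $\tau_1$. Since $\theta_1/r\le\tau_1\le1/4$ and $\tau_1-\tau_0\le2\eta\sqrt{\theta_1}$, we have
$$\mathbb E_{\mathbb P_{\rm ref}}[\Lambda_l^2]\le\Big(1+\frac{(\tau_1-\tau_0)^2}{\tau_1(1-\tau_1)}\Big)^N\le\Big(1+\frac{16r\eta^2}3\Big)^N\le e^{N/k^2}\le n^{1/4}.$$
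Any guess of $L_i$ that is based on these demands and on the conditioning information is therefore correct with probability at most
$$\frac1m\,\mathbb E_{\mathbb P_{\rm ref}}\big[\max_l\Lambda_l\big]\le\frac1m\Big(\sum_l\mathbb E_{\mathbb P_{\rm ref}}[\Lambda_l^2]\Big)^{1/2}\le\frac{n^{1/8}}{\sqrt m}\le n^{-1/8}.$$

One such guess picks a uniform customer $j$ from the route of $i$ and reports $L_j$ if $j\ne i$. Summing over $i$ gives $\mathbb E[Y']\le n_0n^{-1/8}$. By (8) and Markov's inequality, the rule succeeds with probability at most $32rn^{-1/8}$. For some balanced $\boldsymbol L$, it thus succeeds with probability at most $64rn^{-1/8}\le1/10$. We set $\mathbb P^\star=\mathbb P_{\boldsymbol L}$. $\square$

### A.4 Comparison Results

**Proof of Corollary 1.** For the lower bounds, take $\kappa_1=1$. Apply Theorem 2 with $k=\lceil3\log p/\log n\rceil$ and Theorem 5 with $k=\lceil2\sqrt{N/\log n}\rceil$.

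The upper bound in (i) follows from Theorem 1 with $k=\lfloor\log p/\log(n+1)\rfloor\ge1$. For the upper bound in (ii), let $k=\lfloor\frac\epsilon{16}\sqrt{N/\log n}\rfloor$. If $k\ge1$, then Theorem 4 applies with $\beta=1/10$, and we return the cheapest route set whose routes pass the test (3). If $k=0$, then the claim follows from $\kappa_{\rm S}(N)\le B$. $\square$

**Proof of Proposition 1.** Take $s$, $m$, $n_0$ and the supports as in Section A.3, but set $Q=s$. Let $\mathbb P^\star=\mathbb P^{\delta_0}_{\mathcal G,\boldsymbol w}$ with $G=s$ and arbitrary $(\mathcal G,\boldsymbol w)$. Each of the $m$ classes is overloaded with probability at most $2/r\le\epsilon/2$.

In case (i), note that the total demand always equals $n_0+\Delta s^2=(1+\Delta/r)mQ$. Every safe route $R$ has $d_{\mathcal P}(R)=1$, so subadditivity gives
$$m'\ge d_{\mathcal P}(V_C)\ge(1+\Delta/r)\,mQ/Q'.$$

In case (ii), note that given the positions $H_g$, the $s^2$ coordinates $x_b$ are independent and uniform on two values each. By Hoeffding's inequality, a draw from $\mathbb P^\star$ differs from a fixed scenario in fewer than $s^2/4$ cells with probability at most $e^{-s^2/8}\le e^{-n/(32r)}$. For suitable $c$ and $C$, it thus differs from every sample in at least $s^2/4$ cells with probability at least $1/2$. Since the ball contains $\mathbb P^\star$, its radius is at least $\frac\Delta2(s^2/4)^{1/t}$.

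Now raise every low demand in every sample from $1$ to $1+\Delta/(8r)$. This moves each sample by at most
$$\frac\Delta{8r}(rs^2)^{1/t}\le\frac\Delta2(s^2/4)^{1/t},$$
so the resulting distribution lies in $\mathcal P$. Under this distribution, each of the $n_0$ demands is at least $1+\Delta/(8r)$. Hence $m'Q'\ge(1+\Delta/(8r))\,mQ$. $\square$

**Proof of Proposition 2.** On the finite set of scenarios from the proof of Theorem 2, write $K(\boldsymbol q,\boldsymbol q')=\sum_if_i(\boldsymbol q)f_i(\boldsymbol q')$, where $\sum_if_i^2\le1$. The squared maximum mean discrepancy between $\mathbb P^{\nu_0}_{\mathcal G,\boldsymbol w}$ and $\mathbb P^{\nu_1}_{\mathcal G,\boldsymbol w}$ equals $\sum_iD_{\mathcal G,\boldsymbol w}(f_i)^2$. By Lemma 2 and (7), it is at most $\lambda\le n^{-k/3}\le1/N$ for some $(\mathcal G,\boldsymbol w)$. Let $\mathbb P^\star=\mathbb P^{\nu_0}_{\mathcal G,\boldsymbol w}$.

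The expected squared discrepancy between $\hat{\mathbb P}$ and $\mathbb P^\star$ is at most $1/N$. With probability at least $8/9$, their discrepancy is therefore at most $3/\sqrt N$, in which case the ball contains $\mathbb P^{\nu_1}_{\mathcal G,\boldsymbol w}$. Both statements now follow from the estimates in the proof of Theorem 2. $\square$
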